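\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}

\begin{document}
\title{A Short Proof of the Error Exponents\\of Mean- and Median-Based Outlier Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In universal outlier hypothesis testing, a known number $\sT$ out of $\sM$ independent length-$n$ sequences are drawn i.i.d.\ from an outlier distribution $\mu$, the others are drawn i.i.d.\ from a typical distribution $\pi$, and the outliers must be found although neither distribution is known. Geiger, Koch, Mihaljevi\'c, and Toller analyzed tests that rank the sequences by their divergence from the mean or the median of all empirical distributions. This paper gives a short, self-contained proof of their two theorems, converse included. The setting is theirs: the alphabet is finite, $\pi$ has full support, $1\le\sT<\sM/2$, and $\log\sM=o(n)$. Achievability rests on one probability estimate, obtained from Markov's inequality, which controls estimation and detection together. It is shown that the mean-based test has the optimal error exponent, twice the Bhattacharyya distance, whenever $\sT=o(\sM)$. The earlier hypothesis $\sM/n\to\infty$ is not needed. The typical error exponent of the two-step median-based test has the same value if the share of samples spent on estimation vanishes slowly enough, whereas a fixed share $\rho$ costs exactly a factor $1-\rho$. As a by-product, the median-based test without sample splitting is shown to attain the optimal ordinary error exponent whenever $\sM-2\sT\to\infty$.
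\end{abstract}

\section{Introduction}
Li, Nitinawarat, and Veeravalli \cite{Li} posed \emph{outlier hypothesis testing} as the following task. We are given independent sequences $\mathbf{Y}_1,\ldots,\mathbf{Y}_{\sM}$, each made of $n$ independent and identically distributed (i.i.d.) symbols from a finite alphabet $\set{Y}$. The sequences indexed by an unknown set $\set{S}\subset\{1,\ldots,\sM\}$ of known size $\sT$ follow the \emph{outlier distribution} $\mu$. All others follow the \emph{typical distribution} $\pi\neq\mu$. A test $\delta$ looks at the sequences and guesses $\set{S}$.

Write $P_{\set{S}}$ for the law of the observations when the outlier set is $\set{S}$. A test is judged by its maximal error probability and its error exponent,
\begin{align}
\epsilon(\delta) &\triangleq \max_{|\set{S}|=\sT} P_{\set{S}}(\delta\neq\set{S}) \label{eq:error}\\
\alpha(\delta) &\triangleq \varlimsup_{n\to\infty}-\frac1n\log\epsilon(\delta) \label{eq:exponent}
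\end{align}
with logarithms to base two. For fixed $\sM$ and known distributions, the best exponent is $2B(\pi,\mu)$ \cite{Li}, where
\begin{equation}
B(\pi,\mu)\triangleq-\log\sum_{y\in\set{Y}}\sqrt{\pi(y)\mu(y)}
\end{equation}
denotes the Bhattacharyya distance. Knowing $\pi$ is enough to attain this value: one selects the $\sT$ sequences whose types (empirical distributions) have the largest relative entropy with respect to $\pi$. If $\pi$ is unknown too, the generalized likelihood ratio test approaches $2B(\pi,\mu)$ when first $n$ and then $\sM$ tend to infinity \cite{Li}.

Later work has treated many variants of the problem. Bu \emph{et al.} \cite{Bu} and Diao \emph{et al.} \cite{Diao} designed tests of low complexity that rank the sequences against an estimate of $\pi$. Zhou \emph{et al.} \cite{Zhou} allowed for a rejection option. Continuous observations were studied in \cite{Zou,Zhu}, and Wang \cite{Wang} tested between two distributions for an outlier hidden among exponentially many sequences.

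The work closest to ours is that of Geiger, Koch, Mihaljevi\'c, and Toller \cite{Geiger}, who let $\sM$ and $\sT$ depend on $n$, with $\log\sM=o(n)$. Their first theorem states that ranking against the \emph{mean} of all types yields the exponent $2B(\pi,\mu)$ if $\sT=o(\sM)$ and $\sM/n\to\infty$. Their second theorem allows any $\sT<\sM/2$. It concerns a two-step test that computes the \emph{median} of the types from a share $\rho$ of the samples, and it gives the \emph{typical} error exponent $2B(\pi,\mu)$ as $\rho\to0$. Both proofs treat estimation by Hoeffding's inequality and detection by Sanov's theorem, and both take the converse from \cite{Li}.

We prove both theorems by one shorter argument. Define the \emph{deviation} of a sequence as the relative entropy of its type with respect to its own generating distribution. As noted in \cite{Geiger}, counting the types of all $\sM$ sequences jointly is too costly when $\sM$ grows. Our observation is that it suffices to control the $k$ largest deviations, for a constant $k$. Their sum is below $r$, except with probability at most $2^{-nr+o(n)}$. For $r<2B(\pi,\mu)$, this single event has two consequences:
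\begin{enumerate}
\item Fewer than $k$ deviations reach $r/k$. For large $k$, nearly all typical sequences thus have types close to $\pi$, which keeps the estimate of $\pi$ accurate.
\item Any two deviations sum to less than $r$. This is too little for a typical sequence to overtake an outlier in the ranking.
\end{enumerate}
The converse follows from the chance that an outlier and a typical sequence have the same type.

The argument also removes the hypothesis $\sM/n\to\infty$. Moreover, it does not need the estimate to be independent of the ranked data. It therefore shows that the median-based test without sample splitting has the ordinary error exponent $2B(\pi,\mu)$ if $\log\sM=o(n)$ and $\sM-2\sT\to\infty$. As in \cite{Geiger}, all results assume that $\pi$ has full support.

Section~\ref{sec:setup} fixes the assumptions and defines the tests. Sections~\ref{sec:mean} and~\ref{sec:median} state the results for the mean and the median. Section~\ref{sec:comparison} compares our proof with the earlier one and credits its ingredients. The appendices contain the complete proofs.

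\section{Setup}
\label{sec:setup}
From now on we write $\sM_n$ and $\sT_n$, since both numbers may vary with $n$. Throughout, $\set{Y}$ is finite, the distributions $\mu\neq\pi$ do not depend on $n$, the test knows $\sT_n$, and
\begin{equation}
1\le\sT_n<\frac{\sM_n}{2},\qquad \pi_{\min}\triangleq\min_{y\in\set{Y}}\pi(y)>0.
\end{equation}
The support of $\mu$ is arbitrary. We abbreviate $B\triangleq B(\pi,\mu)$ and note that $0<B<\infty$. The type of $\mathbf{Y}_j$ is denoted by $\sP_j$, and the number of types of length-$n$ sequences by $\sK_n$. Each symbol occurs between $0$ and $n$ times, so $\sK_n\le(n+1)^{|\set{Y}|}$.

For a distribution $V$ and a nonnegative vector $Q$ on $\set{Y}$, not necessarily normalized, let
\begin{equation}
D(V\|Q)\triangleq\sum_{y\colon V(y)>0}V(y)\log\frac{V(y)}{Q(y)}
\end{equation}
which may equal $+\infty$. All tests in this paper have the form
\begin{equation}
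\delta_Q\triangleq\argmax_{|\set{A}|=\sT_n}\sum_{j\in\set{A}}D(\sP_j\|Q) \label{eq:rule}
\end{equation}
with ties broken arbitrarily. We call $D(\sP_j\|Q)$ the \emph{score} of sequence $j$. Multiplying $Q$ by a positive constant shifts all scores equally, so it does not change the maximizers in \eqref{eq:rule}.

The tests of \cite{Geiger} are built from
\begin{align}
\hat\pi(y)&\triangleq\frac{1}{\sM_n}\sum_{j=1}^{\sM_n}\sP_j(y)\\
m(y)&\triangleq\operatorname{median}\{\sP_1(y),\ldots,\sP_{\sM_n}(y)\}
\end{align}
and from the normalized median $\bar\pi\triangleq m/\sum_y m(y)$. (If $m$ vanishes identically, let $\bar\pi$ be uniform.) The \emph{mean-based test} is $\delta_{\hat\pi}$, and the \emph{single-step median-based test} is $\delta_{\bar\pi}$.

The \emph{two-step median-based test} $\delta_{\mathrm{two}}$ computes $\bar\pi$ from the first $\ell_n$ symbols of each sequence. It then applies \eqref{eq:rule}, with $Q=\bar\pi$, to the types of the last $n-\ell_n$ symbols. Let $\epsilon(\delta_{\mathrm{two}}|\bar\pi)$ be the maximal error probability \eqref{eq:error} of the second step for a given $\bar\pi$. The \emph{typical error exponent} of \cite{Geiger} is
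\begin{equation}
\bar\alpha(\delta_{\mathrm{two}})\triangleq\varlimsup_{n\to\infty}-\frac1n\,\sE\bigl[\log\epsilon(\delta_{\mathrm{two}}|\bar\pi)\bigr]. \label{eq:typical}
\end{equation}
The expectation is over $\bar\pi$, whose law is the same for every $\set{S}$. In all theorems below, the limit superior in \eqref{eq:exponent} or \eqref{eq:typical} turns out to be a limit.

\section{Mean-Based Test}
\label{sec:mean}
Our first result contains \cite[Th.~1]{Geiger}.

\begin{theorem}\label{thm:mean}
In the setting of Section~\ref{sec:setup}, let $\log\sM_n=o(n)$ and $\sT_n=o(\sM_n)$. Then the mean-based test satisfies
\begin{equation}
\alpha(\delta_{\hat\pi})=2B(\pi,\mu).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:mean}.
\end{IEEEproof}

The hypothesis $\sT_n=o(\sM_n)$ forces $\sM_n\to\infty$, but this growth may be arbitrarily slow. The proof also gives bounds at finite $n$. For $0<r<2B$, put
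\begin{equation}
\gamma\triangleq\bigl(1-2^{-(B-r/2)}\bigr)\pi_{\min},\qquad k\triangleq 1+\left\lceil\frac{4r}{\gamma^2}\right\rceil. \label{eq:constants}
\end{equation}
These constants do not depend on $n$, and they satisfy $0<\gamma<\pi_{\min}$ and $k\ge2$. Whenever $\sT_n+k\le\gamma\sM_n/2$, we obtain
\begin{equation}
\frac{2^{-2nB}}{2\sK_n}\le\epsilon(\delta_{\hat\pi})\le(\sM_n\sK_n)^k\,2^{-nr}. \label{eq:finite}
\end{equation}

\section{Median-Based Test}
\label{sec:median}
The median tolerates any minority of outliers, so no condition beyond $\sT_n<\sM_n/2$ is placed on $\sT_n$ in the next theorem. In particular, $\sM_n$ may stay bounded.

\begin{theorem}\label{thm:two}
In the setting of Section~\ref{sec:setup}, let $\ell_n/n\to\rho\in[0,1)$ and $\log\sM_n=o(\ell_n)$. Then the two-step median-based test satisfies
\begin{equation}
\bar\alpha(\delta_{\mathrm{two}})=2(1-\rho)B(\pi,\mu). \label{eq:two}
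\end{equation}
In particular, whenever $\log\sM_n=o(n)$, the choice $\ell_n=\lceil\sqrt{n\log\sM_n}\,\rceil$ gives $\bar\alpha(\delta_{\mathrm{two}})=2B(\pi,\mu)$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:two}.
\end{IEEEproof}

In \cite[Th.~2]{Geiger}, the value $2B(\pi,\mu)$ is stated for the test with $\ell_n=\lceil\rho n\rceil$, $0<\rho<1$, and the proof ends by letting $\rho\to0$. Theorem~\ref{thm:two} covers these tests for every subexponential $\sM_n$ and recovers that result in the same limit. By \eqref{eq:two}, the limit must be read as part of the statement, since no fixed $\rho>0$ attains $2B(\pi,\mu)$.

Geiger \emph{et al.} turned to the typical exponent because they expected the ordinary exponent of the single-step test to be poor, although this test did well in their experiments. The proof of Theorem~\ref{thm:mean} shows that it is in fact optimal when the typical sequences outnumber the outliers by a growing margin.

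\begin{theorem}\label{thm:single}
In the setting of Section~\ref{sec:setup}, let $\log\sM_n=o(n)$ and $\sM_n-2\sT_n\to\infty$. Then the single-step median-based test satisfies
\begin{equation}
\alpha(\delta_{\bar\pi})=2B(\pi,\mu).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:single}.
\end{IEEEproof}

Theorem~\ref{thm:single} applies to $\sT_n=\lfloor c\sM_n\rfloor$ for every $0<c<\frac12$, provided that $\sM_n$ tends to infinity subexponentially. The margin condition cannot simply be dropped: for three sequences, no universal test attains $2B(\pi,\mu)$ for all pairs of distributions \cite[Example~1]{Li}.

\section{Complexity of the Proofs}
\label{sec:comparison}
The proofs in \cite{Geiger} use Hoeffding's inequality once for the mean and once for the median. Each then invokes Sanov's theorem for a pair of sequences and bounds the resulting constrained minimum with a lemma from \cite{Li}. The median further requires estimates for its normalization and a Taylor expansion. Here, Lemma~\ref{lem:event} replaces all four appeals to Hoeffding and Sanov, and no optimization problem arises. The normalization disappears because the ranking is invariant under scaling. The converse is proved directly, for every $n$ and $\sM_n$, in Lemma~\ref{lem:converse}. The only results we quote are the inequalities of Markov, Jensen, Cauchy--Schwarz, and Pinsker.

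Several ingredients are known. The moment bound in Lemma~\ref{lem:event} is the type-counting bound on Shtarkov's sum \cite{Shtarkov}, and the same count underlies the upper bound in Sanov's theorem \cite[Ch.~11]{Cover}. Checking a test on a relative-entropy ball around the true distribution goes back to Hoeffding \cite{Hoeffding}; see also \cite{Tuncel,Grootveld}. Inequality \eqref{eq:jensen} and its use for comparing two scores come from \cite{Li}. The passage from $\pi$ to a nearby estimate and the majority property of the median are used in \cite{Geiger}. That a median fails only if many independent blocks fail is the principle of median-of-means estimation \cite{Lugosi}, and Lemma~\ref{lem:converse} is a two-point argument in the manner of Le Cam \cite{LeCam}. What we add is the event formed by the $k$ largest deviations, on which both estimation and detection can be checked deterministically.

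\appendices

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
Fix the outlier set $\set{S}$, and define the deviations
\begin{equation}
Z_j\triangleq\begin{cases}D(\sP_j\|\mu), & j\in\set{S}\\ D(\sP_j\|\pi), & j\notin\set{S}.\end{cases}
\end{equation}
They are nonnegative and, under $P_{\set{S}}$, independent. Let $\set{G}(k,r)$ be the event that $\sum_{j\in\set{A}}Z_j<r$ for every set $\set{A}$ of $k$ indices.

\begin{lemma}\label{lem:event}
For every integer $1\le k\le\sM_n$ and every $r>0$,
\begin{equation}
P_{\set{S}}\bigl(\set{G}(k,r)^{\mathrm{c}}\bigr)\le(\sM_n\sK_n)^k\,2^{-nr}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\nu\in\{\pi,\mu\}$ be the distribution that generates $\mathbf{Y}_j$. A sequence $\mathbf{y}$ of type $V$ with $\nu^n(\mathbf{y})>0$ satisfies
\begin{equation}
\nu^n(\mathbf{y})\,2^{nD(V\|\nu)}=V^n(\mathbf{y}).
\end{equation}
Summed over the sequences of type $V$, the right-hand side is at most one. Hence $\sE[2^{nZ_j}]\le\sK_n$. By Markov's inequality and independence, a given set $\set{A}$ of $k$ indices has $\sum_{j\in\set{A}}Z_j\ge r$ with probability at most $\sK_n^k2^{-nr}$. There are at most $\sM_n^k$ such sets.
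\end{IEEEproof}

The next lemma is deterministic, so the vector $Q$ in it may depend on the observations.

\begin{lemma}\label{lem:rank}
Let $0<r<2B$, and let $\gamma$ be as in \eqref{eq:constants}. On $\set{G}(2,r)$, we have $\delta_Q=\set{S}$ for every vector $Q$ with $\|Q-\pi\|_\infty\le\gamma$.
\end{lemma}
\begin{IEEEproof}
For every distribution $V$, Jensen's inequality gives
\begin{multline}
D(V\|\pi)+D(V\|\mu)\\
=-2\sum_{y\colon V(y)>0}V(y)\log\frac{\sqrt{\pi(y)\mu(y)}}{V(y)}\ge2B. \label{eq:jensen}
\end{multline}
Put $\eta\triangleq B-r/2$. The choice of $\gamma$ ensures that $2^{-\eta}\le Q(y)/\pi(y)\le2-2^{-\eta}\le2^{\eta}$ for all $y$. Thus $D(V\|Q)$ and $D(V\|\pi)$ differ by at most $\eta$. For $i\in\set{S}$ and $j\notin\set{S}$, we conclude from \eqref{eq:jensen} with $V=\sP_i$ that
\begin{align}
D(\sP_i\|Q)-D(\sP_j\|Q)&\ge(2B-Z_i)-Z_j-2\eta\nonumber\\
&=r-Z_i-Z_j>0.
\end{align}
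So every outlier has a higher score than every typical sequence.
\end{IEEEproof}

Now fix $0<r<2B$, take $\gamma$ and $k$ from \eqref{eq:constants}, and suppose that $k\le\sM_n$. On $\set{G}(k,r)$, fewer than $k$ indices have $Z_j\ge r/k$, and $r/k\le(\gamma/2)^2$. Pinsker's inequality \cite[Lemma~11.6.1]{Cover} states that $D(V\|\pi)\ge\|V-\pi\|_1^2/(2\ln2)$ for every distribution $V$. Since $\|V-\pi\|_1\ge2\|V-\pi\|_\infty$, it implies
\begin{equation}
\|\sP_j-\pi\|_\infty^2\le Z_j,\quad j\notin\set{S}. \label{eq:pinsker}
\end{equation}
Therefore, on $\set{G}(k,r)$,
\begin{equation}
\bigl|\{j\colon\|\sP_j-\pi\|_\infty>\gamma/2\}\bigr|<\sT_n+k. \label{eq:few}
\end{equation}
Every type is within distance one of $\pi$, so averaging yields
\begin{equation}
\|\hat\pi-\pi\|_\infty\le\frac{\gamma}{2}+\frac{\sT_n+k}{\sM_n}\le\gamma
\end{equation}
whenever $\sT_n+k\le\gamma\sM_n/2$. This condition implies $k\le\sM_n$, and it holds for all large $n$ because $1\le\sT_n=o(\sM_n)$. As $\set{G}(k,r)\subseteq\set{G}(2,r)$, Lemma~\ref{lem:rank} shows that the mean-based test is then correct on all of $\set{G}(k,r)$. Since $\set{S}$ was arbitrary, Lemma~\ref{lem:event} gives the upper bound in \eqref{eq:finite}.

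The lower bound in \eqref{eq:finite} holds for all tests.

\begin{lemma}\label{lem:converse}
Every test $\delta$, even a randomized one that knows $\pi$ and $\mu$, satisfies $\epsilon(\delta)\ge2^{-2nB}/(2\sK_n)$.
\end{lemma}
\begin{IEEEproof}
Choose an outlier set $\set{S}$ that contains $1$ but not $2$, and obtain $\set{S}'$ from it by replacing $1$ with $2$. Each outcome with $\sP_1=\sP_2$ is equally likely under $P_{\set{S}}$ and $P_{\set{S}'}$, and any decision is wrong under at least one of them. Writing $\set{C}_V$ for the set of sequences of type $V$, we get
\begin{align}
2\epsilon(\delta)&\ge P_{\set{S}}(\sP_1=\sP_2)=\sum_V\pi^n(\set{C}_V)\,\mu^n(\set{C}_V)\nonumber\\
&\ge\frac{1}{\sK_n}\biggl(\sum_V\sqrt{\pi^n(\set{C}_V)\,\mu^n(\set{C}_V)}\biggr)^{2}
\end{align}
by the Cauchy--Schwarz inequality. Both $\pi^n$ and $\mu^n$ are constant on each $\set{C}_V$, so the last sum equals $\sum_{\mathbf{y}\in\set{Y}^n}\sqrt{\pi^n(\mathbf{y})\mu^n(\mathbf{y})}=2^{-nB}$.
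\end{IEEEproof}

Since $k$ is constant and $\log(\sM_n\sK_n)=o(n)$, \eqref{eq:finite} places all limit points of $-\frac1n\log\epsilon(\delta_{\hat\pi})$ in $[r,2B]$. Letting $r\uparrow2B$ proves Theorem~\ref{thm:mean}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
If more than half of a list of numbers lie in an interval, then fewer than half lie on either side of it, so the median lies in the interval. Consequently,
\begin{equation}
\|m-\pi\|_\infty\le\gamma \label{eq:close}
\end{equation}
whenever more than half of the types from which $m$ is computed are within $\gamma$ of $\pi$ in the maximum norm.

Fix $0<r<2B$, take $\gamma$ from \eqref{eq:constants}, and let $p_n$ be the probability that the first step produces a median satisfying \eqref{eq:close}. The typical sequences form a strict majority. By \eqref{eq:pinsker}, the event $\set{G}(1,\gamma^2)$ for the first $\ell_n$ symbols therefore implies \eqref{eq:close}, and Lemma~\ref{lem:event} gives
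\begin{equation}
1-p_n\le\sM_n\sK_{\ell_n}2^{-\ell_n\gamma^2}\to0.
\end{equation}
Here we used $\log\sM_n=o(\ell_n)$, which also forces $\ell_n\to\infty$.

The second step operates on $n'\triangleq n-\ell_n$ fresh symbols. If \eqref{eq:close} holds, then $m$ is positive and $\bar\pi$ is a positive multiple of $m$, so both give the same ranking. Lemma~\ref{lem:rank}, together with Lemma~\ref{lem:event} for $k=2$, then yields
\begin{equation}
\epsilon(\delta_{\mathrm{two}}|\bar\pi)\le(\sM_n\sK_{n'})^2\,2^{-n'r}.
\end{equation}
Otherwise we use $\epsilon(\delta_{\mathrm{two}}|\bar\pi)\le1$. Lemma~\ref{lem:converse} applies to the second step for every value of $\bar\pi$. Hence
\begin{align}
p_n\bigl(n'r-2\log(\sM_n\sK_{n'})\bigr)&\le-\sE\bigl[\log\epsilon(\delta_{\mathrm{two}}|\bar\pi)\bigr]\nonumber\\
&\le2n'B+\log(2\sK_{n'}).
\end{align}
We divide by $n$, use $n'/n\to1-\rho$, and let $r\uparrow2B$ to obtain \eqref{eq:two}. Finally, if $\log\sM_n=o(n)$, then $\ell_n=\lceil\sqrt{n\log\sM_n}\,\rceil$ meets the hypotheses with $\rho=0$.\hfill\IEEEQED

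\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
Fix $0<r<2B$, and take $\gamma$ and $k$ from \eqref{eq:constants}. For all large $n$, we have $\sT_n+k\le\sM_n/2$. On $\set{G}(k,r)$, \eqref{eq:few} then shows that more than half of the types are within $\gamma$ of $\pi$, so \eqref{eq:close} holds. Since $\bar\pi$ and $m$ give the same ranking, Lemma~\ref{lem:rank} shows that $\delta_{\bar\pi}$ is correct on $\set{G}(k,r)$. By Lemmas~\ref{lem:event} and~\ref{lem:converse}, the bounds \eqref{eq:finite} thus hold for $\delta_{\bar\pi}$ as well. Letting $n\to\infty$ and then $r\uparrow2B$ finishes the proof.\hfill\IEEEQED

\end{document}
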